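# Online Caching with Optimal Switching Regret without Choosing What to Evict

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online caching with switching costs when the eviction rule is built into the cache. The cache holds $C$ files, a miss costs one unit, and a fetch costs $D$ units. The policy decides only whether a missed file is admitted. We ask what regret such a policy can guarantee on arbitrary request sequences of length $T$. Our main result is that a cache that evicts a uniformly random file can attain the regret $O(\sqrt{(1+D)CT})$, which is order-optimal even among unrestricted policies. The admission policy needs neither the horizon nor the catalog size, and it performs a constant number of operations per request. For FIFO eviction, we obtain the same rate up to a polylogarithmic factor. For LRU eviction, every admission policy has linear regret, even if it knows the future. We also determine the order of the minimax regret under random eviction for every catalog size, provided that $C\ge 8$.

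## I. Introduction

A caching policy makes two decisions: which files enter the cache, and which files leave it. The classical policies admit every missed file and differ only in the second decision. Several of them have linear regret against the best static cache [2], [3]. Policies with $O(\sqrt T)$ regret have been obtained from gradient ascent [2], mirror descent [4], and Follow the Perturbed Leader (FTPL) [3], [5]. Mukhopadhyay and Sinha [1] showed that FTPL has regret $\tilde O(\sqrt{(1+D)CT})$ when each fetch costs $D$, and the paper [6] added guarantees for stochastic requests. Lemma III.1 of [1] shows that FTPL with a constant learning rate fetches only the requested file. From this, its authors conclude that the choice of the evicted file is what chiefly distinguishes FTPL from the classical policies.

This suggests a natural question: *does a no-regret policy need to choose the evicted file at all?* In practice, that choice is not always available. Flash caches, for example, have used FIFO eviction to avoid random writes [7]. Admission filters such as TinyLFU [8] and CacheSack [9] are in wide use, and probabilistic admission has been analyzed for stochastic requests [10]. The recent paper [11] separates admission from eviction but designs both. We know of no adversarial regret analysis for admission control in front of a prescribed eviction rule.

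The obvious approach is to simulate FTPL and admit exactly the files that it holds. However, under FIFO or random eviction, one replacement in the simulated cache can trigger about $C$ admissions before the unwanted file leaves. Charging these admissions gives a bound of order $C\sqrt{(1+D)T}$, which forfeits the factor $\sqrt C$ gained in [1].

**Contributions.** We show that this loss is avoidable under two of the classical eviction rules, and that a third rule prevents learning altogether. For a catalog of size $N\ge 2C$, $C\ge5$, and large $T$, the minimax switching regret is as follows.

| Eviction rule | Minimax switching regret | Result |
|---|---|---|
| Chosen by the policy | $\Theta(\sqrt{(1+D)CT})$ | Benchmark; see Proposition VI.1 |
| RANDOM | $\Theta(\sqrt{(1+D)CT})$ | Theorem IV.1 |
| FIFO | $\tilde\Theta(\sqrt{(1+D)CT})$ | Theorem V.3 |
| LRU | $\Theta(T)$ | Theorem VI.3 |

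The policy for RANDOM is anytime, and its bound does not involve $N$. In comparison, the anytime policy of [1] may fetch unrequested files, and its bound contains a term of order $DN\sqrt{\ln N}\ln T$.

Control over eviction cannot replace control over admission. On uniformly random requests for $2C$ files, a policy that admits every miss has regret at least $DT/2$, whatever it evicts.

## II. System Model

A server stores $N$ files, and a cache holds $C<N$ of them. Let $S_t$ be the set of cached files when the request $f_t\in[N]$ arrives. The initial set $S_1$ is given. As in [1], the requests are fixed in advance by an oblivious adversary. Let $X_{t,i}$ be the number of requests for file $i$ in slots $1,\dots,t$, and let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of a vector $x$.

**Cost structure.** A miss costs $1$ and a fetch costs $D\ge0$. The switching regret is

$$
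R_T=\sum_{t=1}^T\Big(\mathbf 1\{f_t\notin S_t\}+D\,|S_{t+1}\setminus S_t|\Big)-\big(T-\mathrm{top}_C(X_T)\big).
$$

Throughout, we write $d=1+D$. This is the cost of a miss followed by a fetch.

**Admission policies.** On a hit, the cached set does not change. On a miss, an *admission policy* either bypasses the cache or admits $f_t$. If it admits $f_t$, the eviction rule removes a file of $S_t$, and the policy observes which one. We consider three rules:

- RANDOM removes a uniformly random file, independently of the past.
- FIFO removes the file that was admitted earliest.
- LRU removes the file whose latest request is the oldest.

For FIFO and LRU, the files of $S_1$ start in an arbitrary order. An admission policy cannot prefetch, delete, or reorder files.

## III. Performance Analysis under RANDOM Eviction

### A. The Rising Threshold Admission Policy

The policy is described in Algorithm 1. Its parameters are a non-decreasing function $g$ with $g(0)=0$ and a number $x_0\ge0$. A file is *active* if it belongs to $S_1$ or has been requested at least $x_0$ times. The policy maintains a level $\theta$, which rises with every admission, and gives each uncached file a random mark $m_i\le\theta$. A missed file is considered for admission once its scaled count reaches its mark. Below, $\xi$ and $\xi'$ are fresh exponential random variables of mean one.

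> **Algorithm 1: The Rising Threshold admission policy**
>
> Initialize $\theta=0$ and $X_i=m_i=u_i=0$ for all $i$. On a request for file $f$:
>
> 1. Set $X_f\gets X_f+1$. If $f$ is cached or inactive, do nothing more.
> 2. If $\theta-\xi>u_f$, set $m_f\gets\theta-\xi$. Then set $u_f\gets\theta$.
> 3. If $g(X_f)<m_f$, bypass the cache and do nothing more.
> 4. Otherwise, hold a *contest*. Set $\theta\gets\theta+\xi'/(C+1)$. With probability $1/(C+1)$, bypass the cache and let $j=f$. With the remaining probability, admit $f$ and let $j$ be the file that RANDOM evicts. Set $m_j\gets\theta$ and $u_j\gets\theta$.

Records are needed only for the files that have appeared so far.

### B. Analysis of the Policy with Switching Cost

We begin with a linear function $g$ tuned to a known horizon.

> **Theorem III.1.** Let $x_0=0$ and $g(x)=x/\eta$, where $\eta=\sqrt{dT/(C\ln(N/C))}$. Under RANDOM eviction, Algorithm 1 satisfies
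> $$\mathbb E(R_T)\le 2\sqrt{dCT\ln(N/C)}+2dC\ln(eN/C).$$

The analysis compares the policy with a perturbed leader that is allowed to see the current request. Let $\gamma_1,\dots,\gamma_N$ be independent exponential variables of mean one. Define the *score* $s_{t,i}=g(X_{t,i})+\gamma_i$ if $i$ is active after slot $t$, and $s_{t,i}=0$ otherwise. Let $L_t$ be the set of the $C$ files with the highest scores, and let $\tau_t$ be the $(C+1)$-st highest score. Put $H=\sum_{t=1}^T\mathbf 1\{f_t\in L_t\}$.

> **Lemma III.1.** For any $g$ and $x_0$, the expected number of contests is at most $(C+1)\mathbb E\tau_T$, and
> $$\mathbb E(R_T)\le \mathrm{top}_C(X_T)-\mathbb EH+d(C+1)\,\mathbb E\tau_T .$$

**Discussion:** RANDOM will often evict a valuable file, which must then be fetched again. However, each such eviction raises $\theta$, and the proof shows that $\theta$ cannot overtake the cutoff score of the perturbed leader. Hence, a single budget covers both the useful and the wasted admissions. The random grid in the proof is a Poisson version of the lazy leader of Kalai and Vempala [12]. Rising random thresholds also appear in the counting samples of Gibbons and Matias [13].

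*Proof of Lemma III.1.* Give each file $i$ an independent unit-rate Poisson process $\Pi_i$ on $(0,\infty)$. Almost surely, no two of these processes share a point. If $i$ is active after slot $t$, let $s'_{t,i}$ be the first point of $\Pi_i$ above $g(X_{t,i})$. Otherwise, let $s'_{t,i}=0$. Define $L'_t$ and $\tau'_t$ from these scores. The scores are non-decreasing in $t$. For each fixed $t$, the vectors $s'_t$ and $s_t$ have the same law.

Consider the following process, started from $\theta_0=0$. At slot $t$, a contest takes place if $f_t\notin S_t$ and $s'_{t,f_t}>\theta_{t-1}$. In that case, $\theta_t$ is the first point above $\theta_{t-1}$ of the processes $\Pi_i$, $i\in S_t\cup\{f_t\}$. If this point belongs to $\Pi_j$, we set $S_{t+1}=(S_t\cup\{f_t\})\setminus\{j\}$. In all other slots, the level and the cache remain unchanged.

We claim that this process has the same law as Algorithm 1. To see this, reveal the Poisson points only when they are needed. For a cached file, $\Pi_i$ has been revealed up to the current level $\theta$. For an uncached file, it has been revealed up to some level $u_i\le\theta$, and we let $m_i$ be its last revealed point, or $0$ if there is none.

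An active missed file $f$ has score above $\theta$ exactly when $\Pi_f$ has no point in $(g(X_f),\theta]$. Revealing $\Pi_f$ on $(u_f,\theta]$ updates $m_f$ as in step 2, and the test is then step 3. In a contest, none of the $C+1$ processes has been revealed above $\theta$. Thus, the level rises by an exponential amount of mean $1/(C+1)$, and the file $j$ is independent of this amount and uniform on $S_t\cup\{f_t\}$. Given $j\ne f_t$, it is uniform on $S_t$. This is step 4, and the claim follows.

Next, we show by induction on $t\ge 0$ that

$$
s'_{t,i}>\theta_t\ \ \text{for all } i\in S_{t+1},\qquad \theta_t\le\tau'_t. \tag{1}
$$

This holds at $t=0$, and slots without a contest preserve it by monotonicity. In a contest, the score of each of the $C+1$ participants is a point of its own process above $\theta_{t-1}$. Hence, all these scores are at least $\theta_t$, and only the score of $j$ can equal $\theta_t$. This proves (1).

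If $f_t\in L'_t$, then $s'_{t,f_t}>\tau'_t\ge\theta_{t-1}$, so the request is a hit or starts a contest. Let $J$ be the number of contests. The total cost is therefore at most $\sum_t\mathbf 1\{f_t\notin L'_t\}+dJ$. The sum has expectation $T-\mathbb EH$. Finally, (1) gives $\mathbb EJ=(C+1)\mathbb E\theta_T\le(C+1)\mathbb E\tau_T$. ∎

*Proof of Theorem III.1.* We use the be-the-leader argument of [12]. At slot $t$, the quantity $\mathrm{top}_C(X_t+\eta\gamma)$ increases by at most $\mathbf 1\{f_t\in L_t\}$. Hence,

$$H\ge\mathrm{top}_C(X_T+\eta\gamma)-\eta\,\mathrm{top}_C(\gamma).$$

Evaluating the first term on the best static cache shows that its mean is at least $\mathrm{top}_C(X_T)+\eta C$. The $j$-th largest entry of $\gamma$ has mean $\sum_{i=j}^N1/i$, so $\mathbb E\,\mathrm{top}_k(\gamma)\le k\ln(eN/k)$. Therefore, $\mathrm{top}_C(X_T)-\mathbb EH\le\eta C\ln(N/C)$. Moreover,

$$(C+1)\mathbb E\tau_T\le \mathbb E\,\mathrm{top}_{C+1}(X_T/\eta+\gamma)\le T/\eta+2C\ln(eN/C).$$

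Substituting these two bounds and the value of $\eta$ into Lemma III.1 completes the proof. ∎

## IV. Analysis of the Anytime Admission Policy

To remove the dependence on $T$ and $N$, we let the learning rate of each file depend on its own count. The score of a file still changes only when it is requested, so Lemma III.1 continues to apply.

> **Theorem IV.1.** Let $x_0=d$ and $g(x)=\sqrt{x/d}$. Under RANDOM eviction, for every $N$ and every $T$, Algorithm 1 satisfies
> $$\mathbb E(R_T)\le 80\sqrt{dC(T+dC)}.$$
> Its expected number of fetches is at most $\sqrt{10C(C+T/d)}$.

*Proof.* Since $g$ is not linear, we apply the be-the-leader argument separately at each score level. For $r>0$, let $M(r)$ consist of the first $C$ files whose scores exceed $r$ by slot $T$, or of all such files if there are fewer. This is well defined, because only $C$ scores are positive initially and at most one score changes per slot. If $i\in M(r)$ passes the level $r$ at a slot $t\ge1$, then $f_t=i$ and $i\in L_t$.

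Put $Y_i=1+\gamma_i$. If $i\in M(r)$ and $r>Y_i$, then $i$ passes $r$ at its $x$-th request, where $g(x-1)\le r-\gamma_i<g(x)$. Note that $i$ is then active, since $g(x)>1$. For fixed $i$ and $x$, the integral of $2d(r-\gamma_i)$ over all such levels $r$ is at most $d\,(g(x)^2-g(x-1)^2)=1$. Summing over the requests counted by $H$, we obtain

$$
H\ge 2d\int_0^\infty\sum_{i\in M(r)}(r-Y_i)_+\,\mathrm dr .
$$

On the other hand, every file satisfies $X_{T,i}\le d+d\,s_{T,i}^2$. Any set of $C$ files has at most $|M(r)|$ members with final score above $r$. Thus, $\mathrm{top}_C(X_T)\le dC+2d\int_0^\infty r\,|M(r)|\,\mathrm dr$. Subtracting the two bounds gives

$$
\mathrm{top}_C(X_T)-H\le dC+2d\int_0^\infty\sum_{i\in M(r)}Y_i\,\mathrm dr. \tag{2}
$$

Let $a_i=\max\{1,g(X_{T,i})\}$ if $i$ is active after slot $T$, and let $a_i=0$ otherwise. Then $s_{T,i}\le a_iY_i$ and $\sum_ia_i^2\le Q:=C+T/d$. In particular, $\mathbf 1\{i\in M(r)\}\le a_i^2Y_i^2/r^2$. The relevant moments are $\mathbb EY_i^2=5$, $\mathbb EY_i^3=16$, and $\mathbb EY_i^5=326<7^3$. Hence,

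$$\mathbb E\sum_{i\in M(r)}Y_i\le \frac{16Q}{r^2}.$$

Since $|M(r)|\le C$, the inequalities of Hölder and Jensen also give

$$
\mathbb E\sum_{i\in M(r)}Y_i\le C^{2/3}\Big(\mathbb E\sum_{i\in M(r)}Y_i^3\Big)^{1/3}\le7\Big(\frac{C^2Q}{r^2}\Big)^{1/3}.
$$

Use the second estimate for $r\le\sqrt{Q/C}$ and the first for larger $r$. The integral in (2) then has mean at most $(21+16)\sqrt{CQ}$.

Finally, $(C+1)\tau_T^2\le\sum_ia_i^2Y_i^2$, so $(C+1)\mathbb E\tau_T\le\sqrt{5(C+1)Q}\le\sqrt{10CQ}$. Lemma III.1 now yields the bound on the fetches, as well as

$$\mathbb E(R_T)\le dC+(74+\sqrt{10})\,d\sqrt{CQ}\le80\,d\sqrt{CQ}.\qquad ∎$$

## V. Analysis under FIFO Eviction

The preceding argument does not extend to FIFO, where an admitted file cannot leave until $C$ more files have entered. We divide the analysis into two parts. First, we show that a FIFO cache can imitate a fractional cache, that is, a sequence of points in

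$$\mathcal Z=\Big\{z\in[0,1]^N:\ \sum_iz_i=C\Big\}.$$

> **Proposition V.1.** Fix a *price* $P\ge3d$ and a block of slots, numbered $1,\dots,\ell$. Let $z_t\in\mathcal Z$ be determined by the requests before slot $t$. From any initial queue, there is an admission policy for FIFO whose expected cost in the block is at most
> $$\sum_{t=1}^\ell\Big(1-z_{t,f_t}+P\|z_{t+1}-z_t\|_1\Big)+\frac{3d\ell}{P}+3dC .$$

See Appendix A for the proof. A high price makes movement expensive, while a low price adds a large cost to every slot. The second part of the analysis avoids this trade-off by choosing the price at random.

Let $\Lambda=\lceil\log_2(5+5T/C)\rceil$, and assume for now that $T\ge dC\Lambda^3$. Put $P_j=2^j\lceil3d\rceil$ for $j\ge0$, and $b^*=\sqrt{dT/(C\Lambda)}$. Let $m\ge1$ be the least integer with $P_{m-1}\ge b^*$, and set

$$b=P_{m-1},\qquad B=9\Lambda b,\qquad\eta=120B .$$

Since $d\le b^*\le T/C$ and $3\le P_0\le4d$, we have

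$$
b^*\le b\le4b^*\le 4T/C,\qquad b+1\le2^\Lambda,\qquad m\le\Lambda. \tag{3}
$$

Divide the horizon into blocks of $Cb$ slots, the last of which may be shorter. In each block, the first $B$ requests for each file are called *counted*. For a given block, let $\Delta$ be the count vector of its counted requests, and let $A$ be the sum of these vectors over the earlier blocks. Define the potential

$$
\Phi(A)=\min_{\lambda\in\mathbb R}\Big[C\lambda+\eta\sum_{i=1}^N\ln\big(1+e^{(A_i-\lambda)/\eta}\big)\Big].
$$

> **Proposition V.2.** There is an admission policy for FIFO whose expected cost in each block is at most
> $$\|\Delta\|_1-\big[\Phi(A+\Delta)-\Phi(A)\big]+34\,dC\Lambda .$$

**Proof outline.** Holding the fractional cache $\nabla\Phi(A)$ throughout the block earns the linear part of the increase in $\Phi$. To earn the quadratic part, the policy draws a random scale $j$ and follows the trends of the request counts at that scale. Fine scales need frequent movement, so they use a low price and are rarely drawn. The probabilities are chosen so that the net earnings of the scales telescope. A further correction ensures that a file is fully cached by the time its requests stop being counted. See Appendix B for the complete proof.

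> **Theorem V.3.** For all $N$, $C$, $D$, and any known horizon $T$, there is an admission policy for FIFO with
> $$\mathbb E(R_T)=O\Big(\sqrt{dCT}\,\ln^{3/2}(2+T/C)\Big),$$
> where the implied constant is absolute.

*Proof.* If $T<dC\Lambda^3$, the policy that admits nothing has regret at most $T\le\sqrt{dCT\Lambda^3}$. Otherwise, we use Proposition V.2. By labeling the files outside $S_1$ in the order of their first requests, we may assume that $N\le C+T$. Choosing $\lambda=\eta\ln(N/C)$ then gives $\Phi(0)\le\eta C\ln(eN/C)\le\eta C\Lambda$.

Let $A^{\rm end}\le X_T$ be the count vector of all counted requests. Since $\eta\ln(1+e^{a/\eta})\ge\max\{a,0\}$, we have $\Phi(A^{\rm end})\ge\mathrm{top}_C(A^{\rm end})$. Hence, $\|A^{\rm end}\|_1-\Phi(A^{\rm end})$ is at most the number of misses of any static cache. By (3), there are at most $5T/(Cb)$ blocks. Summing Proposition V.2 over them, we obtain

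$$
\mathbb E(R_T)\le1080\,bC\Lambda^2+\frac{170\,dT\Lambda}{b}=O\big(\sqrt{dCT}\,\Lambda^{3/2}\big).\qquad∎
$$

## VI. Lower Bounds

In each construction below, any leftover slots request a file of the comparison cache. We first record the benchmark for unrestricted policies, which follows from a known bound by repeating each request.

> **Proposition VI.1.** Let $N\ge2C$. As $T\to\infty$, every online caching policy has worst-case expected regret at least $(1-o(1))\sqrt{dCT/(4\pi)}$.

*Proof.* Theorem 2.3 of [3] states that, for $D=0$ and $N\ge2C$, every policy has worst-case regret at least $\sqrt{Cn/(2\pi)}-O_C(n^{-1/2})$ over $n$ slots. Repeat each request $\ell=\lfloor d\rfloor\ge d/2$ times. A run of $\ell$ equal requests that starts with a miss costs at least $\min\{\ell,d\}=\ell$. The caches held at the starts of the runs form an online policy for $n=\lfloor T/\ell\rfloor$ slots. The switching regret is at least $\ell$ times the regret of that policy without switching costs. ∎

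### A. RANDOM Eviction with an Arbitrary Catalog

> **Theorem VI.2.** Let $C\ge8$, $K=\min\{N-C,\lfloor C/8\rfloor\}$, and $T\ge4dC^2/K$. Under RANDOM eviction, every admission policy has worst-case expected regret at least $\sqrt{dKT}/32$. Consequently, for all sufficiently large $T$, the minimax regret under RANDOM eviction is
> $$\Theta\Big(\sqrt{d\,\min\{C,N-C\}\,T}\Big).$$

*Proof.* Use $C+K$ files that include $S_1$, and group $2K$ of them into $K$ pairs. Let $\ell=\lfloor dC/(8K)\rfloor\ge1$ and $n=\lfloor T/(C\ell)\rfloor\ge32$. In each of $n$ epochs, select one file from each pair by an independent fair coin. Then make $\ell$ passes through the $K$ selected files and the $C-K$ unpaired files.

Place a token on each of the $K$ uncached files. An admission moves a token from the admitted file to the evicted file. Charge each miss and each fetch to the token on the requested file.

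Fix a token and an epoch. Let $c$ be its cost, $\mu$ its number of moves, and $\nu$ the number of those moves that start or end at a paired file. Let $\beta$ equal $\ell$, $0$, or $\ell/2$, according as the token starts the epoch on a selected, an unselected paired, or an unpaired file. Thus, $\mathbb E\beta=\ell/2$. We claim that

$$
c\ge\beta+d\mu/2-\ell\nu. \tag{4}
$$

There are three cases.

- If $\nu\ge1$, then (4) follows from $c\ge d\mu$ and $\beta\le\ell$.
- If $\nu=0$ and the token starts on a paired file, then $\mu=0$ and $c=\beta$.
- Otherwise, the token stays on unpaired files and incurs a miss in every pass. Hence, $c\ge\max\{\ell,d\mu\}\ge\ell/2+d\mu/2$.

Let $F$ be the total number of admissions. Given the past, each move ends at a paired file with probability at most $2K/C$. The number of moves that start at paired files exceeds the number that end there by at most $K$. Hence, $\mathbb E\sum\nu\le K+4K\,\mathbb EF/C$. Since $4K\ell/C\le d/2$, summing (4) shows that the expected cost is at least $nK\ell/2-K\ell$.

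The comparison cache omits the less requested file of each pair. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Therefore, this cache has at most $K\ell(n/2-\sqrt{n/8})$ expected misses. Using $n\ge32$, $n\ge T/(2C\ell)$, and $\ell\ge dC/(16K)$, we obtain

$$
\mathbb E(R_T)\ge K\ell\big(\sqrt{n/8}-1\big)\ge K\ell\sqrt{n/32}\ge\sqrt{dKT}/32 .
$$

The matching upper bound follows from Theorem IV.1 when $N\ge2C$. Otherwise, it follows from Theorem III.1 and the inequality $C\ln(N/C)\le N-C$. ∎

**Discussion:** The freedom to evict is valuable when almost the whole catalog fits in the cache. For $N=C+1$ and $D=0$, an unrestricted policy has regret at most $\sqrt{2T\ln N/N}+\ln N$ [14, Theorem 1], whereas RANDOM forces $\Omega(\sqrt T)$.

### B. LRU Eviction

> **Theorem VI.3.** Let $C\ge5$, $N\ge C+\lfloor C/5\rfloor$, and $D\ge0$. For every $T$, there is a single request sequence on which every sequence of admission decisions under LRU eviction has
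> $$R_T\ge T/95-C/5 .$$

*Proof.* Let $a=\lfloor C/5\rfloor$ and $h=\lceil C/2\rceil\le C-a$. Choose a set $G\subseteq S_1$ of $a$ files, and distinct files $i_1,\dots,i_C$ outside $G$. Repeat the cycle

$$
G,\ i_1^9,\dots,i_h^9,\ G,\ i_{h+1}^9,\dots,i_C^9,
$$

where $G$ denotes a sweep through that set and $i^9$ denotes a run of nine requests for $i$.

No file of $G$ is ever evicted. Indeed, at the first such eviction, the admitted file and all $C-a$ cached files outside $G$ would have been requested since the last sweep. But at most $h$ distinct files are requested between two sweeps.

We claim that any two consecutive cycles contain at least $C$ misses. This is clear if every run of the second cycle starts with a miss. Otherwise, some file $i$ is cached at the start of its run in the second cycle. It has then been cached ever since its previous run. Each of the other $C-1$ files had one run in the meantime. Those that were cached at the end of their runs are still cached, since LRU would evict $i$ first. There is room for at most $C-a-1$ of them. Thus, at least $a$ runs consisted entirely of misses, and $9a\ge C$. This proves the claim.

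Two cycles occupy at most $19C$ slots, during which the static cache $\{i_1,\dots,i_C\}$ has $4a\le4C/5$ misses. Hence, $R_T\ge(C/5)\lfloor T/(19C)\rfloor$. ∎

**Discussion:** An online policy cannot escape by starting with an empty cache. Suppose that its worst-case regret were $o(T)$. On the sequence that only sweeps through $G$, some sweep ending by time $\varepsilon T$ would then have no miss with probability $1-o(1)$. Starting the above cycles after that sweep gives linear regret for a small fixed $\varepsilon$, a contradiction.

## VII. Conclusion and Future Research

Admission control alone attains the order-optimal switching regret when the cache evicts at random. It comes within a polylogarithmic factor under FIFO, and it cannot give sublinear regret under LRU. The result for FIFO is not tight, as a factor of $\ln^{3/2}(2+T/C)$ separates it from the lower bound. Moreover, that policy needs the horizon and has large constants, and we make no claim about its computational cost. It would be interesting to find a FIFO policy as simple as Algorithm 1, to obtain high-probability bounds, and to classify other eviction rules, such as Marker and CLOCK.

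## Appendix

### A. Proof of Proposition V.1

**Rounding.** We first construct, online, random $C$-sets $V_t$ with

$$\mathbb P(i\in V_t)=z_{t,i},\qquad \mathbb E|V_{t+1}\setminus V_t|\le\|z_{t+1}-z_t\|_1.$$

This is the standard rounding for paging [15], which we recall for completeness. The set $V_1$ exists because $\mathcal Z$ is the convex hull of the indicator vectors of $C$-sets. Decompose $z_{t+1}-z_t$ into transfers between two coordinates, of total mass $\frac12\|z_{t+1}-z_t\|_1$.

To transfer mass $\delta$ from $j$ to $i$, add $i$ on an event of probability $\delta$ where it is absent. Likewise, delete $j$ on an event of probability $\delta$ where it is present. The outcomes of size $C+1$ and those of size $C-1$ now have equal probability, which is at most $\delta$. Match them, splitting outcomes as needed. In each matched pair, pass to the smaller set a file of the larger set that it lacks. The marginals are now correct, and at most $2\delta$ files have been added in expectation.

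**Segments.** Let $k=\lfloor3dC/P\rfloor\le C$. Start a new *segment* at slot $t$ whenever more than $k$ additions to the sets $V$ have occurred between the first slot of the current segment and slot $t$. If $F$ is the total number of additions, there are at most $1+F/(k+1)$ segments. The union $W$ of the sets $V_t$ in a segment has at most $C+k$ files.

**The policy.** Call the request at slot $t$ *good* if $f_t\in V_t$. Other requests are never admitted. At the start of each segment, draw $r$ uniformly from $\{C,\dots,2C-1\}$, independently of everything else. In the first phase, admit every good miss until $r$ admissions have been made. In the second phase, admit a good miss only if its file was not cached at the end of the first phase.

**Analysis.** Condition on all the sets $V_t$ and on the queue at the start of the segment. Let $a_1,a_2,\dots$ be the files that the first phase would admit if it never stopped. This finite sequence does not depend on $r$. Under FIFO, any $C$ consecutive terms of it are distinct.

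If the second phase begins, the queue is $a_{r-C+1},\dots,a_r$, so at most $k$ files of $W$ are uncached. Only these files can be admitted afterwards. Since $k\le C$, none of them is admitted twice. Thus, the segment has fewer than $3C$ admissions. Moreover, a good miss that is not admitted must be for one of $a_{r-C+1},\dots,a_{r-C+k}$.

For each offset $s$, the index $r-C+s$ is uniform on $C$ consecutive integers. Hence, $a_{r-C+s}$ equals any given file with probability at most $1/C$. It follows that each good request is an unadmitted miss with probability at most $k/C$.

The expected cost of the block is therefore at most

$$
\sum_t(1-z_{t,f_t})+\frac{k\ell}{C}+3dC\Big(1+\frac{\mathbb EF}{k+1}\Big).
$$

The proposition follows from $k\le3dC/P<k+1$. ∎

### B. Proof of Proposition V.2

We first show that a quadratic payoff can be earned when the price of movement is chosen at random. Trading at the crossings of nested grids is a known device in game-theoretic probability [16]. The relation between deviation and predictability across scales is studied in [17].

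> **Lemma B.1.** There is a distribution on $j\in\{0,\dots,m-1\}$ with $\mathbb E[1/P_j]\le8\Lambda/b$, and for each $j$ a rule that maps $x_1,\dots,x_t$ to $\sigma_t\in\{-1,0,1\}$, with the following property. For every real sequence with $x_1=0$, $|x_t|\le B$, and $|x_{t+1}-x_t|\le1$,
> $$\mathbb E\sum_{t=1}^\ell\Big[\sigma_t(x_{t+1}-x_t)-4P_j|\sigma_{t+1}-\sigma_t|\Big]\ge\frac{x_{\ell+1}^2}{30B}-\frac{12P_0}{b}\sum_{t=1}^\ell|x_{t+1}-x_t| .$$

*Proof.* Interpolate $x$ linearly, and let $h_j=9\Lambda P_j$. For $0\le j\le m$, let $x^{(j)}(s)$ be the point of $h_j\mathbb Z$ that the path has visited most recently by time $s$. This step function has jumps of size $h_j$. Let $n_j$ be the number of its jumps, and put

$$U_j=n_jh_j^2+\big(x_{\ell+1}-x^{(j)}(\ell+1)\big)^2 .$$

Summing the identity $2a(a'-a)=a'^2-a^2-(a'-a)^2$ over the intervals on which $x^{(j)}$ is constant gives

$$
\int x^{(j)}\,\mathrm dx=\tfrac12\big(x_{\ell+1}^2-U_j\big). \tag{5}
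$$

Since $h_m=2B$, we have $U_m=x_{\ell+1}^2$. We also have $U_0\le h_0\sum_t|x_{t+1}-x_t|$.

Rule $j$ evaluates $\sigma=(x^{(j)}-x^{(j+1)})/h_j$ at integer times. This function equals $0$ when $x^{(j)}/h_j$ is even and $\pm1$ when it is odd. Hence, its total variation is $n_j$. Since $x$ moves by at most one per slot, $\sum_t\sigma_t(x_{t+1}-x_t)$ differs from $\int\sigma\,\mathrm dx$ by at most $n_j$.

Let $\rho=1+2/\Lambda$. By (5) and the bound $n_j\le U_j/h_j^2$, the sum on the left side of the lemma is, for each $j$, at least

$$
\frac{U_{j+1}-U_j}{2h_j}-5P_jn_j\ge\frac{U_{j+1}-\rho U_j}{2h_j}.
$$

Choose $j$ with probability $h_j\rho^{-j}/Z$, where $Z=\sum_{j<m}h_j\rho^{-j}$. By (3), we have $\rho^{-j}\ge e^{-2}$, so $e^{-2}B\le Z\le2B$. The expectation of the last bound telescopes to

$$
\frac{\rho^{1-m}U_m-\rho U_0}{2Z}\ge\frac{x_{\ell+1}^2}{4e^2B}-\frac{3e^2h_0}{2B}\sum_t|x_{t+1}-x_t| .
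$$

As $h_0/B=P_0/b$, this proves the inequality. Finally, $\mathbb E[1/P_j]\le9\Lambda m/Z\le e^2m/b\le8\Lambda/b$. ∎

Now fix a block, and number its slots $1,\dots,\ell$, where $\ell\le Cb$. Let $\Delta_t$ be the count vector of its counted requests before slot $t$, so that $\Delta_{\ell+1}=\Delta$.

**1) The increase in the potential.** Let $\lambda$ attain the minimum in $\Phi(A)$, and put $y_i=1/(1+e^{(\lambda-A_i)/\eta})\in(0,1)$. The first-order condition gives $\sum_iy_i=C$. Define

$$
v_i=y_i(1-y_i),\qquad\pi=v/\|v\|_1,\qquad x_{t,i}=\Delta_{t,i}-\langle\pi,\Delta_t\rangle .
$$

For each $i$, the sequence $(x_{t,i})_t$ satisfies the hypotheses of Lemma B.1. Since $v_i\le1/4$,

$$
\sum_iv_i\sum_t|x_{t+1,i}-x_{t,i}|\le2\langle v,\Delta\rangle\le Cb/2. \tag{6}
$$

Write $x_i=x_{\ell+1,i}$. Use the value $\lambda+\langle\pi,\Delta\rangle$ in the definition of $\Phi(A+\Delta)$ to obtain

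$$
\begin{aligned}
\Phi(A+\Delta)-\Phi(A)&\le C\langle\pi,\Delta\rangle+\eta\sum_i\ln\big(1-y_i+y_ie^{x_i/\eta}\big)\\
&\le\langle y,\Delta\rangle+\frac1\eta\sum_iv_ix_i^2 .
\end{aligned}\tag{7}
$$

The second step uses $\ln(1-y+ye^a)\le ya+y(1-y)a^2$ for $|a|\le1$. This follows by applying $e^u\le1+u+u^2$, valid for $|u|\le 1$, to $a$ times a centered Bernoulli variable.

**2) The fractional cache.** Draw one scale $j$ for the block as in Lemma B.1. Let $\sigma_{t,i}$ be the output of rule $j$ on the sequence of file $i$. With $e_i$ denoting the $i$-th unit vector, define

$$
w_t=y+\tfrac14\sum_iv_i\sigma_{t,i}(e_i-\pi).
$$

The entries of $w_t$ sum to $C$, and $|w_{t,i}-y_i|\le v_i/2$. Hence, $w_t\in\mathcal Z$ and

$$
\tfrac12(1-y_i)\le1-w_{t,i}\le\tfrac32(1-y_i). \tag{8}
$$

To handle the heavily requested files, let

$$q(n)=\min\Big\{1,\ \frac{(1+\frac1{9b})^n-1}{b}\Big\}.$$

This function is non-decreasing with $q(0)=0$, and (3) gives $q(B)=1$. It also satisfies $9b\,(q(n+1)-q(n))\le q(n)+1/b$. Therefore,

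$$
\sum_{n=0}^{\Delta_i-1}q(n)\ge9b\,q(\Delta_i)-\Delta_i/b. \tag{9}
$$

The policy applies Proposition V.1, with price $P_j\in[3d,b]$, to the sequence $z_t$ defined by

$$
\hat z_{t,i}=w_{t,i}+q(\Delta_{t,i})(1-w_{t,i}),\qquad z_t=C\hat z_t/\|\hat z_t\|_1 .
$$

Put $\Gamma=\sum_i(1-y_i)q(\Delta_i)$. By (8), we have $C\le\|\hat z_t\|_1\le C+\frac32\Gamma$. In particular, $z_t\in\mathcal Z$.

**3) The misses.** Normalization lowers each coordinate by at most $3\Gamma/(2C)$, so it adds at most $\frac32b\Gamma$ misses over the block. A request that is not counted has $\hat z_{t,f_t}=1$. By (8) and (9), the terms containing $q$ earn at least $\frac92b\Gamma-C/2$ on the counted requests. Hence,

$$
\sum_t(1-z_{t,f_t})\le\|\Delta\|_1-\langle y,\Delta\rangle-\frac14\sum_{i,t}v_i\sigma_{t,i}(x_{t+1,i}-x_{t,i})-3b\Gamma+\frac C2. \tag{10}
$$

**4) The movement.** We have $\|w_{t+1}-w_t\|_1\le\frac12\sum_iv_i|\sigma_{t+1,i}-\sigma_{t,i}|$. By (8),

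$$
|\hat z_{t+1,i}-\hat z_{t,i}|\le|w_{t+1,i}-w_{t,i}|+\tfrac32(1-y_i)\big(q(\Delta_{t+1,i})-q(\Delta_{t,i})\big).
$$

Rescaling vectors of $\ell_1$-norm at least $C$ to norm $C$ at most doubles their $\ell_1$-distance. Since $P_j\le b$, it follows that

$$
P_j\sum_t\|z_{t+1}-z_t\|_1\le P_j\sum_{i,t}v_i|\sigma_{t+1,i}-\sigma_{t,i}|+3b\Gamma. \tag{11}
$$

**5) Combining the bounds.** When we add (10) and (11), the terms in $\Gamma$ cancel. Take the expectation over $j$, and apply Lemma B.1 to each file with weight $v_i/4$. By (6) and $P_0\le4d$, the result is at most

$$
\|\Delta\|_1-\langle y,\Delta\rangle-\frac1{120B}\sum_iv_ix_i^2+6dC+\frac C2 .
$$

The remaining terms in Proposition V.1 have mean $3d\ell\,\mathbb E[1/P_j]+3dC\le24dC\Lambda+3dC$. Since $\eta=120B$, inequality (7) now bounds the expected cost of the block by

$$\|\Delta\|_1-\big[\Phi(A+\Delta)-\Phi(A)\big]+34\,dC\Lambda.\qquad∎$$
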